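# Cost-Private Caching with Competitive Ratio O(log k) and Additive Term O(log(1/δ)/ε)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online caching algorithms whose total number of cache misses is differentially private (cost-DP), in the model of Ghazi, Kumar, Manurangsi, Nelson, Sealfon, and Zhou, which permits dummy misses. For cache size $k$ and $T$ requests, their best algorithm has competitive ratio $O(\log\frac{kT}{\delta})$ and additive term $O(\frac{k}{\varepsilon}\log^2\frac{kT}{\delta}+\frac1{\varepsilon^2}\log^2\frac T\delta)$. For $0<\varepsilon\le1$ and $0<\delta<1/2$, we give a polynomial-time $(\varepsilon,\delta)$-cost-DP algorithm that incurs
$$O(\log k)\cdot\mathsf{OPT}+O\!\left(\frac{\log(1/\delta)}{\varepsilon}\right)$$
misses with probability at least $1-\delta$ on every fixed request sequence. Neither term depends on $T$, and the additive term does not depend on $k$. More precisely, the additive term is $O(\frac1\varepsilon\log(1+\frac\varepsilon\delta))$, and every cost-DP algorithm pays this much on long sequences over more than $k$ pages. The ratio can be lowered to the asymptotically optimal $(1+o(1))\ln k$ if the additive term grows by a factor of $O(\log k\log\log k)$.

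## 1 Introduction

A caching algorithm keeps at most $k$ pages in fast memory and pays for each request to a page that it does not hold. Without privacy, the problem is well understood. The best randomized competitive ratio is the harmonic number $H_k=\ln k+O(1)$ [FKL+91, MS91].

Misses are slow, so their number affects running time and can reveal something about the requests. Ghazi et al. [GKM+26] proposed to limit this leakage with differential privacy (DP) [DMNS06]. They showed that, over a large universe of pages, hiding the whole pattern of hits and misses forces a linear number of misses. They therefore introduced cost-DP, which hides only the total. Their main theorem converts a competitive algorithm into a cost-DP one, at an additive cost that is at least linear in $k$ and grows with the length of the sequence. In their applications of that theorem, the competitive ratio also grows with the length.

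We show that these losses can be avoided. Up to constant factors, the price of cost-DP is the price of padding a single counter of sensitivity one.

### 1.1 Our Contributions

Requests $\mathcal R=r_1,\dots,r_T$ come from the universe $[n]$ and are fixed independently of the algorithm's coins. The cache has size $k\ge2$ and starts empty. A requested page that is absent must be loaded, which is a *miss*. As in [GKM+26], an algorithm may also turn a hit into a *dummy miss* by evicting and reloading a page. Let $\mathsf{cost}_{\mathcal A}(\mathcal R)\in\{0,\dots,T\}$ be the number of steps at which $\mathcal A$ has a miss of either kind, and let $\mathsf{OPT}(\mathcal R)$ be the offline optimum. We say that $\mathcal A$ is *$(\alpha,\beta)$-competitive with probability $p$* if, for every $\mathcal R$, we have $\mathsf{cost}_{\mathcal A}(\mathcal R)\le\alpha\,\mathsf{OPT}(\mathcal R)+\beta$ with probability at least $p$.

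**Cost-DP.** Write $\mathcal R\sim\mathcal R'$ if the two sequences have the same length and differ in at most one position.

**Definition 1.1** (cost-DP [GKM+26]). *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-costDP if, for all $\mathcal R\sim\mathcal R'$ and $E\subseteq\mathbb Z$,*
$$\Pr[\mathsf{cost}_{\mathcal A}(\mathcal R)\in E]\le e^\varepsilon\Pr[\mathsf{cost}_{\mathcal A}(\mathcal R')\in E]+\delta .$$

Throughout, $0<\varepsilon\le1$ and $0<\delta<1/2$. Our bounds are stated in terms of
$$L=L(\varepsilon,\delta)=\frac1\varepsilon\ln\Big(1+\frac{e^\varepsilon-1}{\delta}\Big)=O\Big(\min\Big\{\frac{\log(1/\delta)}\varepsilon,\ \frac1\delta\Big\}\Big).$$
We have $L\ge1$, and concavity of $\ln(1+x)$ gives $L\ge\ln(1/\delta)$ and $L(\varepsilon,\delta/2)\le2L(\varepsilon,\delta)$.

**Main Results.** Theorem 1.4 of [GKM+26] starts from an algorithm that is $(\alpha,0)$-competitive with probability $1-\delta/T$. It produces an $(\varepsilon,\delta)$-costDP algorithm that, with probability $1-\delta$, has ratio $O(\alpha)$ and additive term
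$$O\Big(\frac{\alpha k}{\varepsilon}\log\frac T\delta+\frac1{\varepsilon^2}\log^2\frac T\delta\Big).$$
Its best application there uses Marker, with $\alpha=O(\log\frac{kT}\delta)$. We know of no better bound for cost-DP. Our main theorem is the following.

**Theorem 1.2.** *Let $0<\varepsilon\le1$ and $0<\delta<1/2$, and let $1/\gamma\ge20$ be an integer. There is an $(\varepsilon,\delta)$-costDP online algorithm that is*
$$\Big((1+11\gamma)\ln\frac k\gamma,\ \ O\Big(\frac{\log(1/\gamma)}{\gamma}\cdot L\Big)\Big)\text{-competitive}$$
*with probability $1-\delta$. The algorithm is not given $T$. It serves the $t$-th request in time polynomial in $t$, $k$, $\log n$, $1/\gamma$, $1/\varepsilon$, and $\log(1/\delta)$.*

Taking $1/\gamma=20$ and $1/\gamma=20\lceil\ln k\rceil$ gives the two parts of the next statement.

**Corollary 1.3.** *For $0<\varepsilon\le1$ and $0<\delta<1/2$, there are polynomial-time $(\varepsilon,\delta)$-costDP algorithms that, with probability $1-\delta$, are*

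1. *$(O(\log k),\,O(L))$-competitive;*
2. *$(\ln k+O(\log\log k),\,O(L\log k\log\log k))$-competitive, as $k\to\infty$.*

When $n>k$, no algorithm has ratio below $H_k$ on long sequences, even without privacy and even with probability only $1/2$ (Proposition 6.1). So in this regime, part 1 implies the conclusion of the theorem of [GKM+26] for every admissible $\alpha$, with the additive term reduced to $O(L)$. Part 2 has the optimal leading constant. The term $L$ is also necessary.

**Theorem 1.4.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-costDP, and let $\ell=\lfloor L/2\rfloor$.*

1. *If $n\ge\ell$ and $T\ge\ell$, then on every sequence of length $T$, $\mathcal A$ has at least $\ell$ misses with probability at least $1/2$.*
2. *If $n>k$ and $T\ge(k+1)\ell$, then the same holds on some sequence of length $T$ with $\mathsf{OPT}\le k$.*

*If $\mathcal A$ is also $(\alpha,\beta)$-competitive with probability $1-\delta$, then $\beta\ge\ell-\alpha$ in the first case and $\beta\ge\ell-\alpha k$ in the second.*

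**Techniques.** The offline optimum has low sensitivity, so one might try to pad the cost up to a noisy multiple of it. The difficulty is that a dummy miss cannot be taken back. A later burst of real misses would overshoot the target by an amount that depends on the input. We need a *budget* with low sensitivity whose increments cover the real misses on every interval of time.

Our budget is a multiple of $-\ln Z_t$, where $Z_t$ is a weighted count of offline schedules that may serve a request without caching it. For fixed $\gamma$, one request changes $Z_t$ by only a constant factor, whatever $k$ and $t$ are (Section 2). The algorithm maintains a random schedule drawn in proportion to these weights. It can resample this schedule while changing only one cached page, and its misses exceed the budget by an amount with an exponential tail (Section 3). That tail is thin enough for a single noise variable to hide, with no union bound over time (Section 4).

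**Related Work.** Reineke and Salinger [RS15] studied how much a few edits to the requests can change the cost of a paging algorithm, and noted the relevance to DP. They proved that a single edit can cost $k+1$ for deterministic demand paging and $H_k+1/k$ for randomized demand paging. Our algorithm uses dummy misses, so these bounds do not apply to it. Komm et al. [KKKM14] showed how to turn expected competitive ratios into high-probability ones, for paging among other problems.

Several of our ingredients have earlier sources.

- Comparing against schedules that may "rent" a page comes from Blum, Burch, and Kalai [BBK99].
- Bounding cost by the logarithm of a total weight is the standard analysis of exponential weights. See [HW98, BB00] for moving comparators, and Hwang [Hwa26] for a recent use in the generalized $k$-server problem.
- Our resampling rule adapts the shrinking dartboard of Geulen, Vöcking, and Winzen [GVW10].
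- The exchange in Lemma 3.2 uses the classical switching of alternating paths [HL72, JS89]. It was suggested by the stochastic covering property of Pemantle and Peres [PP14].
- Padding with truncated geometric noise is standard [CHM21], as is the group privacy argument behind Theorem 1.4.

The new parts are the constant sensitivity of the budget and the algorithm that follows it.

**Scope.** Theorem 1.2 builds one specific algorithm and is not a black-box transformation. Like Definition 1.1, it protects the total cost at any one fixed length $T$. It does not protect the positions of the misses or the time spent on the algorithm's own computation. The polynomial running time relies on approximating permanents and is not meant to be practical.

## 2 A Budget with Constant Sensitivity

Fix $\gamma$ as in Theorem 1.2, and set
$$a=\gamma^2,\qquad c=\gamma/k,\qquad \kappa=1-\gamma-\gamma^2,\qquad\Gamma=\ln(2/\gamma^2).$$
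Thus $a+kc+\kappa=1$. We represent the empty cache by a set $X_0$ of $k$ placeholder pages that are never requested. We write $X-p+r$ for $(X\setminus\{p\})\cup\{r\}$.

A *schedule* for $r_1,\dots,r_t$ is a sequence $S=(X_0,X_1,\dots,X_t)$ of $k$-sets in which each step $i$ has one of three forms:

- a *hit*, of weight $1$: $r_i\in X_{i-1}$ and $X_i=X_{i-1}$;
- a *bypass*, of weight $a$: $r_i\notin X_{i-1}$ and $X_i=X_{i-1}$;
- a *fetch*, of weight $c$: $r_i\notin X_{i-1}$ and $X_i=X_{i-1}-p+r_i$ for some $p\in X_{i-1}$.

The weight $\mathrm{wt}(S)$ is the product of the weights of the steps, and $X_t$ is the *final cache* of $S$. Let $\mathcal S_t$ be the set of schedules for $r_1,\dots,r_t$, and define
$$Z_t=\sum_{S\in\mathcal S_t}\mathrm{wt}(S),\qquad\mu_t(S)=\frac{\mathrm{wt}(S)}{Z_t},\qquad M_t=-\ln Z_t .$$
The *budget* at time $t$ is $B_t=(1+11\gamma)M_t$.

Let $q_t$ be the probability under $\mu_{t-1}$ that the final cache does not contain $r_t$. Extending such a schedule in all possible ways multiplies its weight by $a+kc=1-\kappa$. Hence
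$$Z_t=(1-\kappa q_t)Z_{t-1},\qquad M_t-M_{t-1}\ge\kappa q_t\ge0,\qquad M_0=0.\tag{1}$$
Some optimal offline solution loads pages only on demand. It is a schedule of weight $c^{\mathsf{OPT}(\mathcal R)}$, so
$$B_T\le(1+11\gamma)\ln(k/\gamma)\cdot\mathsf{OPT}(\mathcal R).\tag{2}$$

**Lemma 2.1.** *If $\mathcal R\sim\mathcal R'$, then $|M_t(\mathcal R)-M_t(\mathcal R')|\le\Gamma$ for every $t$.*

For a request sequence $\sigma$ and a $k$-set $X$, let $u_\sigma(X)$ be the total weight of the schedules for $\sigma$ that start from $X$ instead of $X_0$. For the empty sequence, $u_\sigma\equiv1$. Prepending a request $s$ gives
$$u_{s\sigma}(X)=\begin{cases}u_\sigma(X)&\text{if }s\in X,\\ a\,u_\sigma(X)+c\sum_{p\in X}u_\sigma(X-p+s)&\text{if }s\notin X.\end{cases}\tag{3}$$

A particular swap can multiply $u_\sigma$ by a factor of order $k$. The next lemma shows that the average swap gains much less.

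**Lemma 2.2.** *For every $\sigma$, every $k$-set $X$, every page $r\notin X$, and every $g\in\mathbb R_{\ge0}^X$,*
$$\sum_{h\in X}g_h\,u_\sigma(X-h+r)\le F(g)\,u_\sigma(X),\qquad\text{where }F(g)=\frac{\|g\|_\infty}{c}+\frac{\|g\|_1}{\kappa}.$$

*Proof.* We use induction on the length of $\sigma$. For the empty sequence, the claim is $\|g\|_1\le F(g)$. Assume the claim for $u=u_\sigma$, and consider $u'=u_{s\sigma}$. Write $\Sigma=\sum_hg_hu'(X-h+r)$.

*Case 1: $s=r$.* Here $u'(X-h+r)=u(X-h+r)$, while $u'(X)\ge c\sum_hu(X-h+r)$. Hence $\Sigma\le(\|g\|_\infty/c)\,u'(X)$.

*Case 2: $s\in X$.* Here $u'(X)=u(X)$, and $u'(X-h+r)=u(X-h+r)$ for $h\ne s$. By (3),
$$u'(X-s+r)=a\,u(X-s+r)+c\,u(X)+c\sum_{h\in X\setminus\{s\}}u(X-h+r).$$
Therefore
$$\Sigma=cg_s\,u(X)+\sum_hg'_h\,u(X-h+r),$$
where $g'_s=ag_s$ and $g'_h=g_h+cg_s$ for $h\ne s$. We have $\|g'\|_\infty\le\|g\|_\infty+cg_s$ and $\|g'\|_1=\|g\|_1-(\kappa+c)g_s$. It follows that
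$$cg_s+F(g')\le F(g)+cg_s+g_s-\frac{\kappa+c}{\kappa}\,g_s\le F(g).$$
The induction hypothesis for $g'$ gives $\Sigma\le F(g)u'(X)$.

*Case 3: $s\notin X\cup\{r\}$.* Write $X^p=X-p+s$. Expand each $u'(X-h+r)$ by (3), and separate the term in which $r$ is evicted. This gives
$$\Sigma=a\sum_{h\in X}g_h\,u(X-h+r)+c\sum_{p\in X}\Big[g_p\,u(X^p)+\sum_{h\in X\setminus\{p\}}g_h\,u(X^p-h+r)\Big].$$
Apply the induction hypothesis at $X^p$ to the vector that equals $g$ on $X\setminus\{p\}$ and is $0$ at $s$. The value of $F$ on this vector is at most $F(g)-g_p/\kappa\le F(g)-g_p$. So the bracket is at most $F(g)u(X^p)$. Applying the hypothesis to the first sum as well,
$$\Sigma\le F(g)\Big[a\,u(X)+c\sum_pu(X^p)\Big]=F(g)\,u'(X).\qquad\square$$

*Proof of Lemma 2.1.* Take $g\equiv c$ in Lemma 2.2, so that $F(g)=1+\gamma/\kappa$. Since $a+1+\gamma/\kappa\le2$, equation (3) gives
$$a\,u_\sigma(X)\le u_{r\sigma}(X)\le2\,u_\sigma(X)$$
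for $r\notin X$. For $r\in X$ these inequalities are trivial.

Write $Z(\cdot)$ for the total weight of the schedules for a sequence. For a prefix $\rho$, let $v_\rho(X)$ be the total weight of its schedules with final cache $X$. Then $Z(\rho\sigma)=\sum_Xv_\rho(X)u_\sigma(X)$. Hence both $Z(\rho r\sigma)$ and $Z(\rho r'\sigma)$ lie between $aZ(\rho\sigma)$ and $2Z(\rho\sigma)$. Their ratio is at most $2/a=e^\Gamma$. ∎

## 3 A Caching Algorithm That Follows the Budget

In Sections 3 and 4 we assume that exact samples from $\mu_t$ are available. Section 5 removes this assumption.

### 3.1 Schedules as Matchings

Name the placeholders $r_{1-k},\dots,r_0$. Call each index $j\in\{1-k,\dots,t\}$ a *token*, with label $r_j$. Let $\mathrm{next}(j)$ be the least $i>j$ with $r_i=r_j$, or $\infty$ if there is none. Token $j$ is *expired* at time $t$ if $\mathrm{next}(j)\le t$.

The bipartite graph $G_t$ has the steps $1,\dots,t$ on one side and the tokens on the other. Step $i$ is adjacent to token $j$ when $j\le i\le\mathrm{next}(j)$. This edge has weight $a$ if $i=j$, weight $1$ if $i=\mathrm{next}(j)$, and weight $c$ otherwise. The weight of a matching is the product of its edge weights. One can think of each step as creating one token and discarding the token to which it is matched.

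**Lemma 3.1.** *There is a weight-preserving bijection between $\mathcal S_t$ and the matchings of $G_t$ that cover all steps and all tokens expired at time $t$. The final cache of a schedule is the set of labels of its uncovered tokens.*

*Proof.* We use induction on $t$; the case $t=0$ is trivial. A token that is expired at time $t-1$ is not adjacent to step $t$, and token $t$ is adjacent to no earlier step. So deleting step $t$ and token $t$ from a matching of the stated kind leaves one of the same kind for time $t-1$.

Conversely, take such a matching for time $t-1$. Its $k$ uncovered tokens are unexpired, so their labels are distinct. By induction these labels form $X_{t-1}$.

If $r_t\in X_{t-1}$, then the uncovered token labeled $r_t$ expires at time $t$. The only valid extension matches it to step $t$, with weight $1$, and leaves token $t$ uncovered. This is a hit.

If $r_t\notin X_{t-1}$, then no uncovered token expires. Step $t$ can be matched to token $t$, with weight $a$, or to any of the $k$ uncovered tokens, with weight $c$. These extensions are the bypass and the $k$ fetches. ∎

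We identify schedules with matchings from now on. Let $\mathcal N_t\subseteq\mathcal S_{t-1}$ be the set of schedules whose final cache does not contain $r_t$. Viewed in $G_t$, these are exactly the matchings that cover all tokens expired at time $t$ and all steps other than $t$, and that leave step $t$ uncovered.

Let $S\in\mathcal N_t$ and $S'\in\mathcal S_t$. Step $t$ has degree one in the symmetric difference $S\triangle S'$, so its component is a path $\Pi$. Define
$$\mathsf{Exchange}(S,S')=S\triangle\Pi .$$

**Lemma 3.2.** *Let $S\in\mathcal N_t$ have final cache $X$, and let $S'\in\mathcal S_t$. Then $\mathsf{Exchange}(S,S')\in\mathcal S_t$. Its final cache is $X$ if the last step of $S'$ is a bypass, and is $X-p+r_t$ for some $p\in X$ otherwise. Moreover, if $S\sim\mu_{t-1}(\cdot\mid\mathcal N_t)$ and $S'\sim\mu_t$ are independent, then $\mathsf{Exchange}(S,S')\sim\mu_t$.*

*Proof.* Every step other than $t$ is covered by both matchings, so the other end of $\Pi$ is a token $j$. The path starts with an edge of $S'$ and alternates, so it enters each token along an edge of $S'$. Thus $j$ is covered by $S'$ and not by $S$. In particular, $j$ is not expired.

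The matching $S\triangle\Pi$ covers the vertices covered by $S$, together with step $t$ and token $j$. So it belongs to $\mathcal S_t$. The matching $S'\triangle\Pi$ covers the vertices covered by $S'$ except these two. So it belongs to $\mathcal N_t$.

The tokens that $S$ leaves uncovered in $G_t$ are token $t$ and the $k$ tokens representing $X$. The exchange removes $j$ from this set. Token $t$ is adjacent only to step $t$, so $j=t$ exactly when $S'$ ends with a bypass. This proves the claim about the final cache.

Finally, the map $(S,S')\mapsto(S'\triangle\Pi,\,S\triangle\Pi)$ preserves the symmetric difference, and hence $\Pi$. It is therefore an involution of $\mathcal N_t\times\mathcal S_t$. It also preserves $\mathrm{wt}(S)\,\mathrm{wt}(S')$. So it preserves the distribution $\mu_{t-1}(\cdot\mid\mathcal N_t)\otimes\mu_t$, and the second coordinate of the image has law $\mu_t$. ∎

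### 3.2 The Base Algorithm

The algorithm stores a schedule $S_t\in\mathcal S_t$. We call its final cache $C_t$ the *virtual cache*. The algorithm also has a *physical cache* $Y_t$. Initially $C_0=Y_0=X_0$.

**Algorithm 1.** On request $r_t$:

1. If $r_t\in C_{t-1}$, obtain $S_t$ by extending $S_{t-1}$ with a hit.
2. If $r_t\notin C_{t-1}$, do exactly one of the following.
   - With probability $a$, extend $S_{t-1}$ with a bypass.
   - For each $p\in C_{t-1}$, with probability $c$, extend $S_{t-1}$ with the fetch that evicts $p$.
   - With the remaining probability $\kappa$, *resample*: draw a fresh $S'\sim\mu_t$ and set $S_t=\mathsf{Exchange}(S_{t-1},S')$.
3. If $r_t\notin Y_{t-1}$, load $r_t$ into the physical cache. Evict a page of $Y_{t-1}\setminus C_t$ if there is one, and an arbitrary page otherwise.

Evicting a placeholder means using an empty slot.[^1] Resampling may rewrite the past of the stored schedule. By Lemma 3.2, however, the transition from $C_{t-1}$ to $C_t$ is always a hit, a fetch, or a bypass. Let $w_t$ be $0$, $1$, or $2$ in these three cases, respectively, and put $W(s,t)=\sum_{s<i\le t}w_i$. Let $y_t$ indicate a physical miss at step $t$, and let $I_t$ indicate a resampling.

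[^1]: If evictions are allowed only from a full cache, keep a superset of the real pages of $Y_t$. Take a dummy miss whenever Algorithm 1 would miss and the superset does not.

**Lemma 3.3.** *For all $s\le t$, we have $\sum_{s<i\le t}y_i\le W(s,t)+1$.*

*Proof.* Let $d_i=|C_i\setminus Y_i|$. It suffices to show that $d_i\in\{0,1\}$ and $y_i+d_i-d_{i-1}\le w_i$, and then to sum over $i$.

If $y_i=1$ and $r_i\in C_i$, then $Y_{i-1}\ne C_i$, so the evicted page lies outside $C_i$. In that case $d_i=|C_i\setminus Y_{i-1}|-1$. Consequently, a virtual hit gives $d_i=d_{i-1}-y_i$, and a virtual fetch gives $d_i\le d_{i-1}$.

In a virtual bypass, $d_i$ differs from $d_{i-1}$ only if $y_i=1$ and $Y_{i-1}=C_i$. It then rises from $0$ to $1$. ∎

**Lemma 3.4.** *For every $t$, the variables $I_1,\dots,I_t,S_t$ are mutually independent. Moreover, $\Pr[I_t=1]=\kappa q_t$ and $S_t\sim\mu_t$.*

*Proof.* Assume the claim for $t-1$. The pair $(I_t,S_t)$ is a function of $S_{t-1}$ and fresh coins, so it is independent of $(I_1,\dots,I_{t-1})$.

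Each extension in Algorithm 1 is chosen with probability equal to its weight. By (1), for every $S\in\mathcal S_t$,
$$\Pr[I_t=0,\ S_t=S]=\frac{\mathrm{wt}(S)}{Z_{t-1}}=(1-\kappa q_t)\,\mu_t(S).$$
The event $I_t=1$ has probability $\kappa q_t$. Conditioned on it, $S_{t-1}$ has law $\mu_{t-1}(\cdot\mid\mathcal N_t)$, so $S_t\sim\mu_t$ by Lemma 3.2. Thus $S_t$ has law $\mu_t$ given either value of $I_t$. ∎

### 3.3 The Excess over the Budget

The virtual misses need not be independent. However, the resamplings are independent, and most virtual misses cause one. This is enough for concentration.

**Lemma 3.5.** *For every fixed $t$, the variable*
$$\Lambda_t=\max_{0\le s\le t}\big\{W(s,t)-(B_t-B_s)\big\}\ge0$$
*satisfies $\mathbb E\,e^{\gamma\Lambda_t}\le2/\gamma^2=e^\Gamma$.*

*Proof.* Put $\theta=1+6\gamma$. Condition on everything before step $i$. If $r_i\in C_{i-1}$, then $w_i-\theta I_i=0$.

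Suppose instead that $r_i\notin C_{i-1}$. A sample from $\mu_i$ ends with a bypass with probability
$$\frac{aq_i}{1-\kappa q_i}\le\frac a{1-\kappa}\le\gamma .$$
So, except with probability at most $a+kc+\kappa\gamma\le2\gamma$, the algorithm resamples and the virtual transition is a fetch. In that event $w_i-\theta I_i=-6\gamma$, and in any event $w_i-\theta I_i\le2$. The conditional expectation of $e^{2\gamma(w_i-\theta I_i)}$ is therefore at most
$$(1-2\gamma)e^{-12\gamma^2}+2\gamma e^{4\gamma}\le(1-2\gamma)(1-10\gamma^2)+2\gamma(1+4.5\gamma)\le1,$$
where both inequalities use $\gamma\le1/20$.

Fix $s\le t$ and let $J=\sum_{s<i\le t}I_i$. Iterating the conditional bound gives
$$\mathbb E\,e^{2\gamma(W(s,t)-\theta J)}\le1 .$$
Next, $e^{2\gamma\theta}-1\le2\gamma\theta+4\gamma^2\theta^2\le2\gamma(1+10\gamma)$. By Lemma 3.4 and (1),
$$\mathbb E\,e^{2\gamma\theta J}=\prod_{s<i\le t}\big(1+\kappa q_i(e^{2\gamma\theta}-1)\big)\le e^{2\gamma(1+10\gamma)(M_t-M_s)} .$$
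The Cauchy–Schwarz inequality combines these two bounds into
$$\mathbb E\,e^{\gamma W(s,t)}\le e^{\gamma(1+10\gamma)(M_t-M_s)}.\tag{4}$$

For each integer $j\ge0$, let $s_j$ be the least $s\ge0$ with $M_t-M_s<j+1$. These indices are deterministic. If $\lfloor M_t-M_s\rfloor=j$, then $s\ge s_j$, and so
$$W(s,t)-(B_t-B_s)\le W(s_j,t)-(1+11\gamma)j .$$
Bounding the maximum by a sum and applying (4),
$$\mathbb E\,e^{\gamma\Lambda_t}\le\sum_{j\ge0}e^{\gamma(1+10\gamma)(j+1)-\gamma(1+11\gamma)j}=\frac{e^{\gamma(1+10\gamma)}}{1-e^{-\gamma^2}}\le\frac2{\gamma^2}.\qquad\square$$

## 4 Achieving Cost-DP

We add dummy misses in two stages. The first raises the cost to the budget, and the second adds noise. Set
$$K=\frac{2\Gamma}{\gamma},\qquad\lambda=\frac{\varepsilon}{2K},$$
and fix an integer $m$ with $2KL\le m\le3KL$. Note that $\lambda\le\gamma$.

The algorithm uses estimates $\tilde B_t$ with $|\tilde B_t-B_t|\le1$. They may be arbitrary, provided that the noise $N$ below is independent of them.

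**Algorithm 2.** Independently of everything else, draw $N\in\{0,\dots,2m\}$ with $\Pr[N=j]\propto e^{-\lambda|j-m|}$. Set $P_0=0$. On request $r_t$:

1. Run one step of Algorithm 1.
2. If $y_t=1$ or $P_{t-1}<\tilde B_t$, *flag* step $t$ and set $P_t=P_{t-1}+1$. Otherwise set $P_t=P_{t-1}$.
3. If $y_t=0$, take a dummy miss when step $t$ is flagged or is one of the first $N$ unflagged steps.

Dummy misses do not change the state of Algorithm 1. So $P_T$ is independent of $N$, and the cost of Algorithm 2 is exactly
$$\min\{T,\ P_T+N\}.\tag{5}$$

The counter $P_t$ rises by at most one per step, while the budget can rise faster. The quantity that the counter tracks is therefore
$$\widehat B=\min_{0\le s\le T}\{B_s+T-s\}\le B_T .$$
Let $\tau$ be a minimizing index. Both $\widehat B$ and $\tau$ are deterministic functions of $\mathcal R$. Since $1+11\gamma\le2$, Lemma 2.1 gives
$$|\widehat B(\mathcal R)-\widehat B(\mathcal R')|\le2\Gamma\qquad\text{for }\mathcal R\sim\mathcal R'.\tag{6}$$

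**Lemma 4.1.** *In every execution, $\widehat B-1\le P_T\le\widehat B+3+\Lambda_\tau$.*

*Proof.* For the lower bound, let $s$ be the last unflagged step, or $0$ if there is none. Then $P_s\ge B_s-1$, and $P_T=P_s+T-s\ge\widehat B-1$.

For the upper bound, let $s\le\tau$ be the last step with $P_{s-1}<\tilde B_s$, or $0$ if there is none. Then $P_s\le B_s+2$, and only physical misses are flagged in $(s,\tau]$. By Lemma 3.3,
$$P_\tau\le B_s+3+W(s,\tau)\le B_\tau+3+\Lambda_\tau .$$
Finally, $P_T\le P_\tau+T-\tau$. ∎

Using a high-probability bound on $\Lambda_\tau$ as a worst-case sensitivity would cost an extra factor of $\log(1/\delta)$. The next lemma uses the exponential moment instead.

**Lemma 4.2.** *Let $D$ and $D'$ be integer random variables, each independent of $N$, such that $\mathbb E\,e^{\lambda|D|}$ and $\mathbb E\,e^{\lambda|D'|}$ are at most $e^{\varepsilon/2}$. Then, for every $E\subseteq\mathbb Z$,*
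$$\Pr[D+N\in E]\le e^\varepsilon\Pr[D'+N\in E]+\delta .$$

*Proof.* Let $f(d)=\Pr[d+N\in E]$, and let $\eta=\Pr[N=0]=\Pr[N=2m]$. Consecutive probabilities of $N$ on its support are within a factor $e^\lambda$ of each other. So $f(d\pm1)\le e^\lambda f(d)+\eta$.

Put $\xi=\eta/(e^\lambda-1)$ and $\varphi=f+\xi$. Then $\varphi(d\pm1)\le e^\lambda\varphi(d)$, and hence
$$e^{-\lambda|d|}\varphi(0)\le\varphi(d)\le e^{\lambda|d|}\varphi(0).$$
By Jensen's inequality, $\mathbb E\,e^{-\lambda|D'|}\ge e^{-\varepsilon/2}$. It follows that $\mathbb E\varphi(D)\le e^{\varepsilon/2}\varphi(0)\le e^\varepsilon\,\mathbb E\varphi(D')$. In terms of $f$, this says
$$\mathbb Ef(D)\le e^\varepsilon\,\mathbb Ef(D')+(e^\varepsilon-1)\xi .$$
It remains to bound $\xi$. We have $1/\eta\ge\sum_{j=0}^{m-1}e^{\lambda j}$ and $\lambda m\ge\varepsilon L$. Therefore
$$\xi\le\frac1{e^{\lambda m}-1}\le\frac1{e^{\varepsilon L}-1}=\frac\delta{e^\varepsilon-1}.\qquad\square$$

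**Theorem 4.3.** *Algorithm 2 is $(\varepsilon,\delta)$-costDP. On every $\mathcal R$, its cost is at most*
$$(1+11\gamma)\ln(k/\gamma)\cdot\mathsf{OPT}(\mathcal R)+\frac{15\,\Gamma L}{\gamma}$$
*with probability at least $1-\delta$, and also in expectation.*

*Proof.* Fix $\mathcal R\sim\mathcal R'$ and let $z=\lfloor\widehat B(\mathcal R)\rfloor$. Put $D=P_T(\mathcal R)-z$ and $D'=P_T(\mathcal R')-z$. By (6) and Lemma 4.1, each of $|D|$ and $|D'|$ is at most $2\Gamma+4+\Lambda$, where $\Lambda$ denotes $\Lambda_\tau$ in the corresponding run.

Since $\lambda\le\gamma$, Jensen's inequality and Lemma 3.5 give
$$\mathbb E\,e^{\lambda\Lambda}\le\big(\mathbb E\,e^{\gamma\Lambda}\big)^{\lambda/\gamma}\le e^{\lambda\Gamma/\gamma}.$$
Also $2\Gamma+4+\Gamma/\gamma\le K$. So both $\mathbb E\,e^{\lambda|D|}$ and $\mathbb E\,e^{\lambda|D'|}$ are at most $e^{\lambda K}=e^{\varepsilon/2}$, and Lemma 4.2 applies. By (5), the two costs are obtained from $D+N$ and $D'+N$ by the same map $x\mapsto\min\{T,z+x\}$. This proves privacy.

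By (5) and Lemma 4.1, the cost is at most $B_T+3+\Lambda_\tau+N$. We always have $N\le6KL=12\Gamma L/\gamma$. Lemma 3.5 gives $\mathbb E\Lambda_\tau\le\Gamma/\gamma$. By Markov's inequality, it also gives $\Lambda_\tau\le(\Gamma+\ln(1/\delta))/\gamma$ with probability at least $1-\delta$. The bounds now follow from (2) and $L\ge\max\{1,\ln(1/\delta)\}$. ∎

**Remark 4.4.** Take $\gamma=1/20$ and omit the noise. With exact sampling, the resulting algorithm has expected cost $\mathbb EP_T\le O(\log k)\cdot\mathsf{OPT}+O(1)$. By (6) and Lemmas 3.5 and 4.1, substituting one request changes this expected cost by only $O(1)$, uniformly in $k$ and $T$.

## 5 A Polynomial-Time Implementation

We use the following result.

**Theorem 5.1** (Jerrum, Sinclair, and Vigoda [JSV04]). *Let $G$ be a bipartite graph that has a perfect matching, and let $\zeta\in(0,1)$. Each of the following can be done in randomized time polynomial in the size of $G$ and $\log(1/\zeta)$:*

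1. *sampling a perfect matching from a distribution within total variation distance $\zeta$ of uniform;*
2. *estimating the number of perfect matchings within a factor $e^{1/2}$, with failure probability at most $\zeta$.*

*Proof of Theorem 1.2.* Add $k$ vertices to the step side of $G_t$. Join each of them, with weight $1$, to every token that is unexpired at time $t$. By Lemma 3.1, each schedule corresponds to exactly $k!$ perfect matchings of this graph, all with the weight of that schedule.

Multiply all edge weights by $k/\gamma^2$. They become the integers $k/\gamma^2$, $k$, and $1/\gamma$. Replace each edge of weight $\omega$ by $\omega$ internally disjoint paths of length three. On each such path, a perfect matching uses either the middle edge or both outer edges.

The result is an unweighted bipartite graph of size polynomial in $t$, $k$, and $1/\gamma$. It has exactly $k!\,(k/\gamma^2)^{t+k}Z_t$ perfect matchings, and a uniform one projects to a sample from $\mu_t$. Theorem 5.1 thus provides approximate samples from $\mu_t$ and estimates of $M_t$ within $1/2$. Since $(1+11\gamma)/2<0.8$, the latter give rational estimates of $B_t$ within $1$. The operation $\mathsf{Exchange}$ only traces a path.

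Run Algorithm 2 with $\delta/2$ in place of $\delta$. At step $t$, allow error probability $\delta/(100t^2)$ for each of three operations: the sampler, the estimator, and the random choice in Algorithm 1. If the sampler does not return a perfect matching, substitute any schedule. Sample $N$ within total variation distance $\delta/100$. All of this takes the claimed time and requires no knowledge of $T$.

These errors sum to less than $\delta/8$. So on every input, the implementation can be coupled to agree, with probability at least $1-\delta/8$, with an execution that uses exact samples and valid estimates. In that execution, each failed estimate is replaced by the true value.

Apply Theorem 4.3 to the exact execution. The implementation is then $(\varepsilon,\delta')$-costDP with
$$\delta'=\frac\delta2+(1+e^\varepsilon)\frac\delta8\le\delta .$$
It violates the cost bound with probability at most $\delta/2+\delta/8\le\delta$. The additive term is at most $15\,\Gamma L(\varepsilon,\delta/2)/\gamma\le30\,\Gamma L/\gamma$. ∎

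## 6 Lower Bounds

*Proof of Theorem 1.4.* Suppose that $\mathcal R'$ differs from $\mathcal R$ in at most $\ell$ positions, and that every algorithm has at least $\ell$ misses on $\mathcal R'$. Let $x=(e^\varepsilon-1)/\delta$, so that $e^{\varepsilon\ell}\le\sqrt{1+x}$. Applying Definition 1.1 at most $\ell$ times gives
$$\Pr[\mathsf{cost}_{\mathcal A}(\mathcal R)<\ell]\le\delta\,\frac{e^{\varepsilon\ell}-1}{e^\varepsilon-1}\le\frac{\sqrt{1+x}-1}{x}\le\frac12 .$$

For part 1, obtain $\mathcal R'$ by replacing the first $\ell$ requests of $\mathcal R$ with $\ell$ distinct pages.

For part 2, let $\mathcal R'$ consist of $\ell$ copies of the block $1,\dots,k+1$, followed by requests to page $1$. Each block forces a miss. Obtain $\mathcal R$ by replacing each request to page $k+1$ with a request to page $1$. Then $\mathsf{OPT}(\mathcal R)\le k$.

For the last assertion, note that an event of probability at least $1/2$ intersects any event of probability at least $1-\delta>1/2$. In the first case, apply this to a constant sequence, which has $\mathsf{OPT}=1$. In the second case, apply it to the sequence $\mathcal R$ just constructed. ∎

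The lower bound on the ratio is due to Fiat et al. [FKL+91]. We include the standard argument to confirm that it covers guarantees that hold only with constant probability.

**Proposition 6.1.** *Let $n>k$, and fix $\alpha$. Suppose that for every large $T$, some online algorithm is $(\alpha,o(T))$-competitive with probability $1/2$ on sequences of length $T$. Then $\alpha\ge H_k$.*

*Proof.* Draw the requests independently and uniformly from $k+1$ pages. Given the past, each request is a miss with probability at least $1/(k+1)$. By Azuma's inequality, the cost is at least $(1-o(1))T/(k+1)$ with probability $1-o(1)$.

Split the sequence greedily into maximal phases with at most $k$ distinct pages each. In the infinite random sequence, the phase lengths are independent and identically distributed, with mean $(k+1)H_k$. An offline algorithm pays at most $k$ plus the number of phases. So, with probability $1-o(1)$,
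$$\mathsf{OPT}\le(1+o(1))\frac{T}{(k+1)H_k}.$$
With positive probability, both bounds and the assumed guarantee hold together. Letting $T\to\infty$ gives $\alpha\ge H_k$. ∎
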